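# Single-update fictitious play with monotone learning maps: almost sure settling and power-law delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-update fictitious play, one randomly chosen player per period adds an observation to a private history, and every player best-replies exactly to her own history. A convention is known to emerge in a symmetric 2×2 coordination game under a common majoritarian learning map. We allow any finite, totally ordered sets of actions and observations, player-specific payoffs with increasing differences, and any monotone learning map, including sampling on a directed network. If there are no payoff ties, play settles almost surely on a strict equilibrium from every initial history, and the settling time has a power-law tail bound. For majoritarian maps the tail is exponential, with or without ties. On a directed ring of $2M\ge6$ players started from two equal blocks, we find the exact tail exponent. It is about $0.644$ for six players and is exponentially small in $M$.

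## 1 Introduction

A learning process supports an equilibrium prediction only if players reach the equilibrium, and its practical relevance depends on how long this takes. We study both questions for a population version of fictitious play (Brown (1951), Robinson (1951)).

Ellison (1997) let the members of a population learn from personal experience. The paper on which we build, cited as [S], modifies his model so that one player updates per period. The rule that generates her observation is called the learning map. The central result of [S], its Proposition 2, is almost sure convergence to a convention. It assumes two actions, a common coordination game, and a *majoritarian* map: the probability of observing $A$ is a common, strictly increasing function of the number of other $A$-players. It gives no rate. Local interaction and more general maps are left open in [S].

Other convergence results for games with strategic complementarities restrict the game or smooth the best replies. Those for deterministic fictitious play use diminishing returns or small action sets (Krishna (1992), Berger (2007, 2008); see also Berger (2009)). Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treat smooth fictitious play in supermodular games, using a smooth irreducible vector field and nondegenerate choice noise. Fudenberg and Takahashi (2011) study smooth fictitious play with private beliefs. Complementarities alone do not exclude cycles: Ghosh (2026) finds periodic continuous best-response trajectories with four or more players.

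We keep exact best replies and assume neither diminishing returns nor irreducibility. The order of updates may be the only source of randomness. Let $\tau$ be the time after which no player changes her action. We prove three results.

1. With totally ordered actions and observations, increasing differences, a monotone learning map and no ties, $P[\tau>t]\le Cw\,t^{-c}$. Here $w$ is the size of the initial histories. The final profile is a strict equilibrium (Proposition 1).
2. Under the assumptions of Proposition 2 of [S], ties included, the tail is exponential (Proposition 2).
3. On a directed ring of $2M\ge6$ players with a specified two-block start, the tail is $t^{-\gamma_M}$ up to logarithmic factors, for an explicit $\gamma_M<1$ (Proposition 3). A power law is therefore the best possible form of the general bound.

The proofs use several earlier ideas. The instability of oscillations in monotone systems goes back to Hirsch (1985), and we prove a quantitative version for discontinuous, noisy paths. Bounding a probability by showing that few ordered perturbations can realize the event is in the spirit of Erdős (1945). Coupling perturbations that are statistically hard to distinguish is in the spirit of Chatterjee (2019). Horikawa and Kitajima (2009) explained long transients in rings of neurons by two travelling fronts, and the same mechanism drives our ring example.

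Section 2 sets up the model. Section 3 states the main result and gives applications. Section 4 compares settling times under two learning maps, and Section 5 concludes. The proofs are in the Appendix.

## 2 The model

**Actions and payoffs.** There are $N$ players. Player $i$ has a finite, totally ordered action set $S_i$ and a finite, totally ordered set $O_i$ of possible observations. Action $a$ pays $\pi_i(a,o)$ against observation $o$, and we extend $\pi_i(a,\cdot)$ linearly to distributions. The set $S=\prod_iS_i$ carries the product order.

**The evolution of beliefs.** Each player starts with a nonempty finite history of observations. Let $w$ be the total size of these histories. In period $t$, the belief $x_i^t$ of player $i$ is the empirical distribution of her history, and her action $s_i^t$ is the largest maximizer of $\pi_i(\cdot,x_i^t)$. With two actions $B<A$, this is the rule of [S]: play $A$ when its frequency is at least a threshold $\mu_i$.

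In each period, independently of the past, player $i$ is selected with probability $p_i>0$. She adds to her history one draw from a distribution $m_i(s^t)$ on $O_i$. We call $m=(m_1,\dots,m_N)$ the *learning map*.

**Definition.** Payoffs have *increasing differences* if $\pi_i(a,o)-\pi_i(a',o)$ is nondecreasing in $o$ whenever $a>a'$.

**Definition.** The learning map is *monotone* if $m_i(s)\{o\ge q\}$ is nondecreasing in $s$ for all $i$ and $q\in O_i$.

**Definition.** There are *no ties* if $\pi_i(a,m_i(s))\ne\pi_i(a',m_i(s))$ for all $i$, all $a\ne a'$ and all $s\in S$.

For a given learning map, this condition excludes finitely many hyperplanes of payoffs. It does not exclude indifference at the beliefs $x_i^t$.

**Definition.** A profile $s$ is a *strict equilibrium* if each $s_i$ is the unique maximizer of $\pi_i(\cdot,m_i(s))$. The *settling time* is
$$\tau=\inf\{t: s^u=s^t\text{ for all }u\ge t\}.$$

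## 3 Games with complementarities and monotone learning maps

**Proposition 1.** *Suppose that payoffs have increasing differences, the learning map is monotone, and there are no ties. There are $C,c>0$, depending only on $(\pi,m,p)$, such that for all initial histories and all $t\ge1$,*
$$P[\tau>t]\le C\,w\,t^{-c}.$$
*In particular, play settles almost surely on a profile $s^*$. This profile is a strict equilibrium, and $x_i^t\to m_i(s^*)$ for every $i$.*

*Proof.* See Appendix 6.3.

The limiting beliefs are thus a fixed point of the learning map in the sense of [S].

### 3.1 Local interaction

Let the actions be $B<A$, and give each player her own threshold $\mu_i\in(0,1)$. Suppose that she observes $A$ with probability $f_i(s)$. Proposition 1 applies whenever each $f_i$ is nondecreasing and never equals $\mu_i$.

This covers sampling a neighbor in a weighted directed network, as well as recording the majority in a sample of neighbors. The network need not be connected, and different players may use different rules. Both actions may survive in the final equilibrium.

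### 3.2 Supermodular games

Take a finite two-player supermodular game with totally ordered actions, and let the selected player record her opponent's current action. Suppose that no player has two actions with equal payoffs against the same pure action. Proposition 1 shows that fictitious play with a random order of updates settles almost surely on a strict Nash equilibrium.

The same holds in an $N$-player supermodular game with two actions per player and no indifference at pure profiles. There the selected player records the current payoff advantage $o$ of $A$ over $B$, and we set $\pi_i(A,o)=o$ and $\pi_i(B,o)=0$.

### 3.3 The role of the assumptions

Complementarity cannot simply be dropped, since matching pennies has no pure equilibrium.

Neither can the absence of ties. Let players 1 and 2 observe only each other and start at $A$. Let players 3 and 4 do the same at $B$. Player 5 has threshold $1/2$ and observes player 1 or player 3 with equal probability. Her count of $A$'s minus $B$'s is a recurrent random walk, so $\tau=\infty$ almost surely.

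## 4 The learning map and the time to reach a convention

In this section the players share a 2×2 coordination game with threshold $\mu\in(0,1)$, and $p_i=1/N$.

### 4.1 Majoritarian learning

Under a majoritarian map, a player observes $A$ with probability $f(n)$ when $n$ other players play $A$. The function $f$ is strictly increasing, with $f(0)=0$ and $f(N-1)=1$. Here we allow $f(n)=\mu$.

**Proposition 2.** *Under a majoritarian map, all players eventually play the same action, and $P[\tau>t]\le Ce^{w-ct}$. The constants $C,c>0$ depend only on $N$, $f$ and $\mu$.*

*Proof.* See Appendix 6.4.

### 4.2 Learning on a directed ring

Place $N=2M\ge6$ players on a circle, let player $i$ always observe player $i-1$, and take $\mu=1/2$. Players $1,\dots,M$ start with one observation of $B$. The others start with one observation of each action, and so play $A$. Proposition 1 applies to this model.

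Let $\lambda\in(1,2)$ and $\rho>2$ be the solutions of
$$\lambda^M=2\lambda^{M-1}-1,\qquad \rho^M=2\rho^{M-1}+1,$$
and put
$$\gamma_M=\frac{\log\rho}{\log\lambda}-1.$$

**Proposition 3.** *For this ring and these initial histories, there are $c,C>0$ depending on $M$ such that, for $t\ge2$,*
$$c\,t^{-\gamma_M}\le P[\tau>t]\le C(\log t)^8\,t^{-\gamma_M}.$$

*Proof.* See Appendix 6.5.

For six players, $\lambda$ is the golden ratio, $\rho\approx2.2056$ and $\gamma_3\approx0.644$. As $M$ grows, $\lambda$ increases and $\rho$ decreases, so $E[\tau]=\infty$ for every $M\ge3$. The identities $\lambda=2-\lambda^{1-M}$ and $\rho=2+\rho^{1-M}$ give
$$\gamma_M\sim 2^{1-M}/\log2.$$
Hence the exponent in Proposition 1 cannot be independent of the population size.

## 5 Conclusion

With increasing differences, a monotone learning map and no ties, a random order of updates is enough to make exact fictitious play settle. The learning map has a large effect on the delay. In the same coordination game, majoritarian learning gives an exponential tail, while a directed ring can give an infinite mean.

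We have not optimized the exponent in Proposition 1. Our results do not cover deterministic orders of updates or partially ordered observations, and they do not extend the anti-coordination or logit results of [S].

## 6 Appendix

### 6.1 Details of the dynamics

Except in Appendix 6.4, we let periods occur at the points of an independent rate-one Poisson process. The number of points up to time $t$ lies in $[t/2,2t]$ except with exponentially small probability. The bounds of Propositions 1 and 3 therefore transfer between the two clocks.

Let $\mathcal K$ be the set of triples $k=(i,a,a')$ with $a>a'$ in $S_i$, and put $\Delta_k(o)=\pi_i(a,o)-\pi_i(a',o)$. Rescale payoffs so that $|\Delta_k|\le1$. The *score* $Z_k(t)$ is the sum of $\Delta_k$ over the history of player $i$. Write $\sigma(z)_k=\mathbf 1[z_k\ge0]$.

For any $\sigma\in\{0,1\}^{\mathcal K}$, define
$$b_i(\sigma)=\max\{a:\sigma_{(i,a,a')}=1\text{ for all }a'<a\}.$$
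The least action always qualifies. The map $b$ is nondecreasing, and the profile played at time $t$ is $b(\sigma(Z(t)))$. The drift of $Z_k$ is therefore $F_k(\sigma(Z(t)))$, where
$$F_k(\sigma)=p_i\sum_o m_i(b(\sigma))(o)\,\Delta_k(o).$$
Under the assumptions of Proposition 1, $F$ is nondecreasing, and $\alpha\le|F_k|\le1$ for some $\alpha>0$.

**Lemma 1.** *Let $X$ be a pure-jump process with bounded predictable jump rates and jumps of absolute size at most 2. Let $f(t)$ be the sum of rate times jump. Let $\nu(t)$ be the sum of rate times absolute jump, and suppose $\nu\le4$. Let $0<\eta\le1$, $Q\ge16$ and $T\ge1$. Outside an event of probability at most $4Te^{-\eta Q/8}$,*
$$\Big|X(t_2)-X(t_1)-\int_{t_1}^{t_2}f\Big|\le\eta\int_{t_1}^{t_2}\nu+Q\qquad\text{for all }t_1\in[0,T],\ t_2\ge t_1.$$

*Proof.* We have $e^x-1-x\le x^2$ for $|x|\le1$. Hence, for each integer $n\ge0$ and each sign,
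$$\exp\Big(\frac\eta2\Big[\pm\Big(X(t)-X(n)-\int_n^tf\Big)-\eta\int_n^t\nu\Big]\Big),\qquad t\ge n,$$
is a supermartingale. By the maximal inequality, the square bracket ever exceeds $Q/4$ with probability at most $e^{-\eta Q/8}$. Take a union over both signs and all $n\le T$. For real $t_1$, combine the estimates from $n=\lfloor t_1\rfloor$ to $t_1$ and to $t_2$. The additive error is at most $8+Q/2\le Q$. ∎

### 6.2 Ordered trajectories separate

This subsection is deterministic. Let $I$ be a set of at most $d$ coordinates. Let $F:\{0,1\}^I\to\mathbb R^I$ be nondecreasing, with $\alpha\le|F_k|\le1$. Let $Z,Y:[T,T']\to\mathbb R^I$ be right-continuous step functions with finitely many jumps. Put
$$G=Y-Z,\qquad g_k(t)=F_k(\sigma(Z(t))),\qquad \bar g_k(t)=F_k(\sigma(Y(t))).$$
Consider the following conditions, for all $k\in I$ and $T\le t_1\le t_2\le T'$:
$$|Z_k(t_1)|\le2t_1,\qquad\Big|Z_k(t_2)-Z_k(t_1)-\int_{t_1}^{t_2}g_k\Big|\le\eta(t_2-t_1)+Q,\tag{1}$$
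$$G_k(t_1)\ge17Q/\eta^2,\qquad G_k(t_2)-G_k(t_1)\ge(1-\eta)\int_{t_1}^{t_2}(\bar g_k-g_k)-Q.\tag{2}$$

Say that $Y$ *leads by $\delta$ at $t$* if $\sigma(Y(t))\ge\sigma(Z(te^h))$ for all $|h|\le\delta$.

**Lemma 2.** *There are $\eta\in(0,\alpha/2]$ and an integer $J\ge2$, depending only on $d$ and $\alpha$, with the following property. If $1\le Q\le\eta T$ and (1) and (2) hold, then $Y$ leads by $\eta$ at every $t\in[T^J,T'/2]$.*

*Proof.* Put $\kappa=(\alpha/8)^d$ and define $W$ by $e^{-W}=\alpha\kappa/6$. We take $\eta\le e^{-W}$ sufficiently small in terms of $d$ and $\alpha$. Constants in $O(\cdot)$ are absolute. The main step is the following.

*Claim.* Let $0<\delta\le\eta$, $2T/\eta^2\le t_0\le T'/2$ and $Q\le\eta^2\delta t_0$. If $Y$ leads by $\delta$ throughout $[\eta^2t_0,t_0)$, then it leads by $(1+\eta)\delta$ at $t_0$.

For $\eta\le\varepsilon\le1$, call $(k,t,h)$ an *$\varepsilon$-defect* if
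$$\kappa t_0\le t\le t_0,\qquad |h|\le(1+\varepsilon)\delta,\qquad Y_k(t)<0\le Z_k(te^h).$$
Since $Y\ge Z$, a defect has $h\ne0$. Since $\kappa\ge\eta$, it also has $Q\le\eta\delta t$, and $Y$ leads by $\delta$ on $[\eta t,t)$.

In parts I–III we fix a defect, drop the index $k$, and construct an earlier defect. Let $\bar h$ be the point of $[-\delta,\delta]$ nearest to $h$.

**I – The two drifts nearly agree after a shift.** We have $Z(t)\le Y(t)<0\le Z(te^h)$. So (1) gives
$$Z(t)=O(\delta t),\qquad G(t)=O(\delta t),\qquad Z(te^{\bar h})\ge-O(\varepsilon\delta t).$$
By (2),
$$\int_{\eta t}^t(\bar g-g)\le G(t)+O(\eta\delta t).$$
A change of variables and (1) give
$$\begin{aligned}\int_{\eta t}^t[g(r)-g(re^{\bar h})]\,dr&=(1-e^{-\bar h})\int_{\eta t}^tg-e^{-\bar h}\int_t^{te^{\bar h}}g+e^{-\bar h}\int_{\eta t}^{\eta te^{\bar h}}g\\&=Z(t)-e^{-\bar h}Z(te^{\bar h})+O(\eta\delta t).\end{aligned}$$
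Adding the last two displays and using $G(t)+Z(t)<0$, we get
$$\int_{\eta t}^t[\bar g(r)-g(re^{\bar h})]\,dr\le O(\varepsilon\delta t).$$
The integrand is nonnegative because $Y$ leads by $\delta$. Put $\varphi(u)=g(te^{u+\bar h})$ and
$$E=\{u\in[-W,0):\bar g(te^u)>0>\varphi(u)\}.$$
At $r=te^u$ with $u\in E$, the integrand is at least $2\alpha$. Hence the Lebesgue measure of $E$ satisfies
$$|E|<L\varepsilon\delta,\tag{3}$$
where $L\ge1$ depends only on $d$ and $\alpha$. Assume from now on that $L\varepsilon\le1$.

**II – The score has a single turning point, up to small errors.** Suppose $h>0$. If $\varphi(u')>0$ and $u\in[u',u'+\delta]\cap[-W,0)$, then $|u'+\bar h-u|\le\delta$. The lead then gives $\bar g(te^u)>0$.

Let $v$ be the first point of $[-W,0)$ at which $\varphi>0$, or $v=0$ if there is none. Consider a maximal interval in $(v,0)$ on which $\varphi<0$. Its points at distance less than $\delta$ from its left end lie in $E$. Since $|E|<\delta$, the whole interval lies in $E$.

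If $h<0$, let $v$ be the supremum of $\{u\in[-W,0):\varphi(u)>0\}$, or $v=-W$ if this set is empty. The same argument applies with left and right exchanged.

Let $\varsigma$ be the sign of $h$. In both cases, outside a set of measure at most $3\delta$, the function $\varsigma g(te^u)$ is at most $-\alpha$ on $[-W,v]$ and at least $\alpha$ on $[v,0]$. Put $X(u)=\varsigma Z(te^u)/t$, so that $X(0)=O(\eta)$. Applying (1) forward from $-W$ and backward from $0$ gives
$$X(u)\le3e^{-W}-\alpha e^u+O(\eta)\quad\text{on }[-W,v],$$
$$X(u)\le-\alpha(1-e^u)+O(\eta)\quad\text{on }[v,0].$$
Condition (1) also gives $|X(v)|\le2e^v$ and $|X(v)|\le1-e^v+O(\eta)$. Therefore
$$\alpha(1-e^v)\le2e^v+O(\eta),\qquad \alpha e^v\le1-e^v+\alpha\kappa/2+O(\eta).$$
For small $\eta$ these inequalities imply
$$\alpha/4\le e^v\le1-\alpha/4,\tag{4}$$
and the two bounds on $X(u)$ imply
$$\varsigma Z_k(r)<0\qquad\text{for }\kappa t\le r\le(1-\alpha/8)t.\tag{5}$$

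**III – An earlier defect.** By (4), $v$ is more than $\delta$ from both ends of $[-W,0]$. Using (3), we choose $u$ and $v'$ as follows.

- If $h>0$, take $u\in[v-L\varepsilon\delta,v)\setminus E$ and $v'=v$.
- If $h<0$, take $u\in(v,v+L\varepsilon\delta)\setminus E$. Then take $v'<v$ with $\varphi(v')>0$ and $u-v'\le L\varepsilon\delta$.

In both cases $\varphi(u)<0$ and $u\notin E$, so $\bar g(te^u)<0<g(te^{v'+\bar h})$. Put $t'=te^u$ and $h'=\bar h+v'-u$. Since $F_k$ is nondecreasing, some coordinate $k'$ satisfies
$$Y_{k'}(t')<0\le Z_{k'}(t'e^{h'}).$$
The shift $h'$ has the sign of $h$, and $|h'|\le(1+L\varepsilon)\delta$. By (4), both $t'$ and $t'e^{h'}$ lie in $[\alpha t/8,(1-\alpha/8)t]$ when $\eta$ is small. Thus $(k',t',h')$ is an $L\varepsilon$-defect, provided $t'\ge\kappa t_0$.

**IV – Proof of the Claim.** Require $L^d\eta\le1$. If the Claim fails, there is an $\eta$-defect at $t_0$. Applying part III $d$ times gives defects $(k_n,t_n,h_n)$ for $0\le n\le d$, whose shifts have a common sign $\varsigma$.

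Two of them, with indices $l<n$, have the same coordinate $k$. Both $t_n$ and $t_ne^{h_n}$ lie in $[\kappa t_l,(1-\alpha/8)t_l]$. By (5), $Z_k$ has the same strict sign at these two times. This contradicts $Z_k(t_n)\le Y_k(t_n)<0\le Z_k(t_ne^{h_n})$.

**V – Iteration.** Define $\beta>0$ by $\eta^{-2\beta}=1+\eta/2$, and put
$$\delta(t)=\min\{\eta,\ (Q/T)(t/2T)^\beta\}.$$
We show that $Y$ leads by $\delta(t)$ at each $t\in[2T,T'/2]$.

If $t\le2T/\eta^2$, then $\delta(t)\le2Q/T$. For $|h|\le\delta(t)$, conditions (1) and (2) give
$$Z_k(te^h)-Z_k(t)\le4\delta(t)t+Q\le17Q/\eta^2\le G_k(t),$$
so the lead holds.

If it fails later, let $t_0$ be the infimum of the failure times. The Claim applies with $\delta=\delta(\eta^2t_0)\ge Q/T$. It gives a lead of $(1+\eta)\delta>\delta(t_0)$ at $t_0$. Since $Y$ is constant immediately to the right of $t_0$, the lead $\delta(t)$ persists there. This contradicts the definition of $t_0$.

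Finally, $\delta(t)=\eta$ for $t\ge T^J$ if $J\ge2+1/\beta$. ∎

### 6.3 Proof of Proposition 1

Take $\eta$ and $J$ from Lemma 2 with $d=|\mathcal K|$. Constants in this subsection depend only on $(\pi,m,p)$. Let $Q\ge w$ be an integer larger than a suitable constant $Q_0$. Put $n_*=\sum_i|O_i|$ and
$$R_n=Q^{8+n_*-n},\qquad T_0=Q^{9+n_*},\qquad T_{n+1}=T_n^{J+1},\qquad T_*=T_{n_*+1}.$$
We will show that
$$P[\tau>T_*]\le Q^{-1/3}.\tag{6}$$

Let $\Omega_0$ be the event that the second inequality in (1) holds for all $k\in\mathcal K$, $0\le t_1\le T_*$ and $t_2\ge t_1$. By Lemma 1, its complement has probability $O(T_*e^{-\eta Q/8})$. Since $|Z_k(0)|\le Q$, on $\Omega_0$ we also have $|Z_k(t)|\le2t$ for $t\ge4Q$.

**I – Choosing a time scale.** Fix an outcome in $\Omega_0\cap\{\tau>T_*\}$, and define
$$\Lambda_{i,q}(t)=\int_0^tp_i\,m_i(s(r))\{o\ge q\}\,dr.$$
The sets $\{(i,q):\Lambda_{i,q}(T_n)\ge R_n\}$ increase with $n$ and contain every pair $(i,\min O_i)$. So for some $n\le n_*$, the sets with indices $n$ and $n+1$ coincide. Let $q_i$ be the largest $q$ with $(i,q)$ in this set. Write
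$$T=T_n,\qquad T'=T_{n+1},\qquad t_-=R_n/2,\qquad I=\{k=(i,a,a'):\Delta_k(q_i)>0\}.$$
The outcome has three properties.

(a) *Scores outside $I$ are negative on $[t_-,T']$.* Let $k\notin I$ belong to player $i$. Its drift is at most the rate at which $i$ records observations above $q_i$. The integral of this rate over $[0,T']$ is less than $R_{n+1}$. So the drift is positive for a total time of at most $R_{n+1}/\alpha$. Since $t_-=QR_{n+1}/2$, it follows that
$$Z_k(t)\le2Q-(\alpha-\eta)t+2R_{n+1}/\alpha<0\qquad(t_-\le t\le T').$$

(b) *Observations at least $q_i$ have a large integrated rate.* The number $\Lambda_i=\Lambda_{i,q_i}(T)-\Lambda_{i,q_i}(t_-)$ is at least $R_n/2$. Hence $\ell_i\le\Lambda_i<2\ell_i$ for some power of two $\ell_i\in[2Q^6,T_*]$.

(c) *Some $\sigma_k$ with $k\in I$ is nonconstant on the window $\mathcal W=[T^J,(1+8/\alpha)T^J]$.* Note that $\mathcal W\subset[T^J,T'/2]$. If (c) fails, then by (a) the whole vector $\sigma$ is constant on $\mathcal W$. Since $\tau>T_*$, it has a first later change, say at $t_2$ in coordinate $k$. Then $|Z_k(t_2)|\le1$. But the drift is constant on $[T^J,t_2)$, so
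$$|Z_k(t_2)|\ge(\alpha-\eta)(8/\alpha)T^J-2T^J-Q>1,$$
a contradiction.

Call $(n,(q_i),(\ell_i))$ a *type*. There are $O((\log Q)^N)$ possible types. Fix one.

**II – Ordered copies of the process.** We construct copies $j=0,\dots,Q$ with the given initial histories. Before $t_-$ they follow the original process. From $t_-$ on, they compute $b(\sigma)$ with $\sigma_k$ set to $0$ for $k\notin I$. During $(t_-,T]$, copy $j$ multiplies the rate of player $i$'s observations $o\ge q_i$ by $1+\theta_{j,i}$, where
$$\theta_{j,i}=jQ^2/\ell_i\le1.$$

To couple the copies, give each player $i$ two independent Poisson clocks of rate $p_i$, shared by all copies. Each ring carries independent uniform marks $U,V\in[0,1]$. At a ring, each copy computes the $U$-quantile $o$ of its current distribution $m_i(s)$. At a ring of the first clock, it records $o$. The second clock runs only during $(t_-,T]$, and at its rings copy $j$ records $o$ if $o\ge q_i$ and $V\le\theta_{j,i}$.

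For $k\in I$, the corresponding score increments are
$$\Delta_k(o)\qquad\text{and}\qquad\Delta_k(o)\,\mathbf 1[o\ge q_i]\,\mathbf 1[V\le\theta_{j,i}].$$
Both are nondecreasing in $o$ and in $j$, and $o$ is nondecreasing in $s$. By induction over the rings, $Z_k^{j'}-Z_k^j$ is nonnegative and nondecreasing in time whenever $j<j'$ and $k\in I$.

Let $P_j$ be the law of the observation path of copy $j$ on $[0,T']$. Let $\mathcal A$ be the set of paths with the following properties, actions being computed by the modified rule:

- $\ell_i\le\Lambda_i<2\ell_i$ for all $i$;
- property (c) holds;
- condition (1) holds on $[T,T']$ for the coordinates in $I$.

Run the original process with the first clocks. When (a) holds, it coincides with copy $0$ up to $T'$. So the outcomes of our type have probability at most $P_0(\mathcal A)$.

**III – Few copies lie in $\mathcal A$.** Apply Lemma 1 to all the differences $G_k=Z_k^{j'}-Z_k^j$ with $j<j'$ and $k\in I$. For these processes $\nu=f\le3$. The exceptional event has probability $O(Q^2T_*e^{-\eta Q/8})$, and we work outside it.

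Suppose that copy $j$ lies in $\mathcal A$. The rings of the second clock with $\theta_{j,i}<V\le\theta_{j',i}$ contribute at least $\Delta_k(q_i)Q^2\Lambda_i/\ell_i$ to the integrated drift of $G_k$ on $(t_-,T]$. Hence, for large $Q$,
$$G_k(T)\ge(1-\eta)\Delta_k(q_i)Q^2-Q\ge17Q/\eta^2.$$
After $T$, both copies have the drift function $F$ with the arguments outside $I$ set to zero. So (2) holds. By Lemma 2, copy $j'$ leads copy $j$ by $\eta$ throughout $\mathcal W$.

Cover $\mathcal W$ by a bounded number of consecutive closed subintervals of logarithmic length at most $\eta$. Suppose that copies $j<j'$ in $\mathcal A$ had the same $\sigma_k$ nonconstant on the same subinterval. That subinterval would contain times $r,r'$ with $Z_k^{j'}(r)<0\le Z_k^j(r')$, contradicting the lead.

By (c), the number of copies in $\mathcal A$ is therefore bounded by a constant. Taking expectations,
$$\sum_{j=1}^QP_j(\mathcal A)=O(1).\tag{7}$$

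**IV – Change of measure.** We use the likelihood formula for point processes with bounded intensities (Brémaud (1981), Chapter VI). Multiplying some intensities by a constant $1+\theta>0$ on a bounded time interval gives the density $(1+\theta)^He^{-\theta\Lambda}$. Here $H$ is the number of affected points and $\Lambda$ is their original integrated intensity. Thus
$$L_j=\frac{dP_j}{dP_0}=\prod_i(1+\theta_{j,i})^{H_i}e^{-\theta_{j,i}\Lambda_i},$$
where $H_i$ counts player $i$'s observations $o\ge q_i$ in $(t_-,T]$.

Let $L_j'$ be the density obtained from the factors $(1+\theta_{j,i})^{-1}$ instead. On $\mathcal A$ we have $\theta_{j,i}^2\Lambda_i\le2Q^6/\ell_i\le1$, and so
$$L_j^{-1}=L_j'\exp\Big(\sum_i\frac{\theta_{j,i}^2\Lambda_i}{1+\theta_{j,i}}\Big)\le e^NL_j'.$$
By the Cauchy–Schwarz inequality,
$$P_0(\mathcal A)^2\le E_0[L_j\mathbf 1_{\mathcal A}]\,E_0[L_j^{-1}\mathbf 1_{\mathcal A}]\le e^NP_j(\mathcal A).$$
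With (7), this gives $P_0(\mathcal A)=O(Q^{-1/2})$. Summing over types and adding $P(\Omega_0^c)$ proves (6).

**V – The tail bound and the limit.** We have $T_*=Q^D$ for a constant $D$. Given $t$, put $Q=\lfloor t^{1/D}\rfloor$. If $Q\ge\max(w,Q_0)$, then (6) gives $P[\tau>t]\le2t^{-1/(3D)}$. Otherwise $Cw\,t^{-1/(3D)}\ge1$ for a suitable constant $C$. This proves the tail bound.

By the martingale law of large numbers, player $i$'s count of observation $o$ differs from $\int_0^tp_im_i(s(r))(o)\,dr$ by a term that is almost surely sublinear in $t$. Since $s(r)=s^*$ eventually, her belief converges to $m_i(s^*)$. By continuity, $s_i^*$ is a best reply to this limit. It is the unique best reply because there are no ties. ∎

### 6.4 Proof of Proposition 2

We work in discrete time. Conventions are absorbing, so it suffices to bound the first time $\tau'$ at which one is reached.

Let $Z_i$ be player $i$'s number of $A$ observations minus $\mu$ times the size of her history. She plays $A$ exactly when $Z_i\ge0$. Put
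$$\beta=\frac1N\min_n\,(f(n)-f(n-1)),\qquad\eta=\frac{\beta}{4N^2},\qquad V=\sum_{i<j}\cosh\big(\eta(Z_i-Z_j)\big).$$

In one period, $Z_i-Z_j$ changes by at most 1. Its expected change is zero if $i$ and $j$ play the same action. It is at most $-\beta$ if $i$ plays $A$ and $j$ plays $B$.

Suppose that both actions are present, and expand $E[V_{t+1}\mid\mathcal F_t]$ by Taylor's formula. Every first-order term is nonpositive. The pair with the largest and smallest scores contributes at most $-\eta\beta(V_t/N^2-1)$. The remainders total at most $2\eta^2V_t$. Thus, with $q=1-2\eta^2$,
$$E[V_{t+1}\mid\mathcal F_t]\le qV_t+1\qquad\text{on }\{\tau'>t\}.$$
Put $K=1/(1-q)$. Iteration gives, for every $n\ge1$,
$$E[V_{t+n}\mathbf 1_{\tau'>t+n}\mid\mathcal F_t]\le(qV_t+K)\mathbf 1_{\tau'>t}.$$

If $V_t\le2K^2$ and both actions are present, then all scores are bounded by a constant. A selected $B$-player observes $A$ with probability at least $f(1)>0$. So there are constants $n$ and $\varepsilon>0$ such that, from any such state, a convention is reached within $n$ periods with probability at least $\varepsilon$.

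Let $H_t=(2K/\varepsilon+V_t)\mathbf 1_{\tau'>t}$. On $\{\tau'>t\}$,
$$E[H_{t+n}\mid\mathcal F_t]\le\begin{cases}(1-\varepsilon/2)\,2K/\varepsilon+qV_t,&V_t\le2K^2,\\ 2K/\varepsilon+\frac{1+q}2V_t,&V_t>2K^2.\end{cases}$$
Both expressions are at most $q'H_t$ for a constant $q'<1$. Since $V_0\le N^2e^w$ and $H_t\ge\mathbf 1_{\tau'>t}$, the result follows. ∎

### 6.5 Proof of Proposition 3

Notation is local to this subsection, and constants depend only on $M$. Rescale time so that each player has a rate-one clock, restarted whenever she switches. Write $\gamma=\gamma_M$.

**I – A recursion for the two fronts.** Until a convention is reached, the ring consists of an $A$-block and a $B$-block. Only the first player of each block can switch. Let $a_m$ be the time of the $m$-th switch to $A$, made by player $m$ modulo $2M$. Let $b_m$ be the time of the $m$-th switch to $B$, made by player $m+M$. Put $a_m=b_m=0$ for $m\le0$, and
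$$g_m=a_{m-1}-b_{m-M},\qquad h_m=b_{m-1}-a_{m-M}.$$

Player $m$ begins her spell at $B$ with one more $B$ than $A$ in her history. She records $B$ for a time $g_m$, and then records $A$ until she switches. So $a_m-a_{m-1}$ is a Gamma variable with shape $1+\mathrm{Poisson}(g_m)$.

This variable has density at most 1. It has the law of $|\sqrt{g_m}+\zeta|^2$, where $\zeta$ is a standard complex Gaussian with $E|\zeta|^2=1$. Indeed, both have Laplace transform $(1+z)^{-1}e^{-g_mz/(1+z)}$. The other front is symmetric.

Put $e(x,\zeta)=2\sqrt x\,\mathrm{Re}\,\zeta+|\zeta|^2$. With independent Gaussians, we may therefore write
$$a_m=2a_{m-1}-b_{m-M}+e(g_m,\zeta_m),\qquad b_m=2b_{m-1}-a_{m-M}+e(h_m,\zeta_m').\tag{8}$$
Run (8) until the first index $\nu$ with $\min(g_\nu,h_\nu)<0$. This inequality says that one front has gained $M$ steps on the other, so that a block has vanished. Hence $\tau=\min(a_{\nu-1},b_{\nu-1})$. Terms of the recursion exceeding $\tau$ are switches that do not take place.

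**II – Linear estimates.** Without noise, $a_m+b_m$ satisfies $x_m=2x_{m-1}-x_{m-M}$, and $a_m-b_m$ satisfies $x_m=2x_{m-1}+x_{m-M}$.

For $1<r<\lambda$ we have $r^M+1<2r^{M-1}$. By Rouché's theorem, each characteristic polynomial has $M-1$ roots in $|z|<\sqrt\lambda$. The remaining roots are $\lambda$ and $\rho$. So the responses to a unit impulse are $O(\lambda^m)$ for the first recursion and $c_0\rho^m+O(\lambda^{m/2})$ for the second.

Suppose that $x_m=2x_{m-1}+x_{m-M}+f_m$ for $m\ge1$, with $x_m=0$ for $m\le0$ and $|f_m|\le A\lambda^{3m/4}$. Summing the impulse responses gives
$$x_m=c_0\rho^m\sum_{j\ge1}\rho^{-j}f_j+O(A\lambda^{3m/4}).\tag{9}$$
Nonzero initial values can be absorbed into $f$.

We also compare two solutions of (8) that use the same Gaussians after some index. Let $r_m$ be a geometric sequence with ratio $\lambda$ and a large first term. Suppose that $|\zeta_m|,|\zeta'_m|\le r_m^{1/4}$ and that both solutions have $g_m,h_m\ge cr_m$. On this range, $e(\cdot,\zeta)$ has Lipschitz constant $O(r_m^{-1/4})$. The inequalities $\delta a_m\ge0\ge\delta b_m$ for the differences of the two solutions are then preserved. Moreover, $D_m=\delta a_m-\delta b_m$ satisfies
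$$D_m=(1+O(r_m^{-1/4}))(2D_{m-1}+D_{m-M}).\tag{10}$$
The error factors have products between $1/2$ and $2$.

**III – The lower bound.** Let $r_m=R\lambda^m$, where $R$ is a large constant. Until $R$ is fixed, implied constants do not depend on it. Say that index $m$ is *in the tube* if $|a_m-r_m|\le r_m/10$ and $|b_m-r_m|\le r_m/10$. If $m>M$ and indices $1,\dots,m-1$ are in the tube, then $g_m,h_m\in[r_m/4,r_m]$.

For $m>M$, modify (8) by clipping the first argument of $e$ to $[r_m/4,r_m]$. This changes nothing in the tube, and the modified recursion is defined for all $m$.

With probability at least $1/2$, we have $|\zeta_m|,|\zeta_m'|\le r_m^{1/4}$ for all $m>M$. Fix such Gaussians. The noise terms are then $O(r_m^{3/4})$, and (10) holds for the modified recursion. For $1\le m\le M$, prescribe
$$a_m=r_m+\theta\rho^m+\xi_m,\qquad b_m=r_m-\theta\rho^m+\xi_m',$$
where $|\theta|\le R^{7/8}$ and $\xi,\xi'\in[0,1]^M$. These values are in the tube. By part II,
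$$a_m+b_m=2r_m+O(R^{-1/4}r_m),\qquad a_m-b_m=\Theta(\theta)\rho^m+O(r_m^{3/4}),$$
where $\Theta(\theta)=2\theta+O(R^{3/4})$. The series in (9) converges uniformly, so $\Theta$ is continuous. It therefore has a zero $\theta^*=O(R^{3/4})$.

At $\theta^*$, both $a_m$ and $b_m$ are within $r_m/20$ of $r_m$ for all $m$. By (10), changing $\theta^*$ to $\theta$ moves them by at most $4\rho^m|\theta-\theta^*|$. So indices $1,\dots,n$ are in the tube whenever $|\theta-\theta^*|\le(\lambda/\rho)^n$.

Now fix $R$. The vector $(a_m,b_m)_{1\le m\le M}$ is independent of the later Gaussians. Its density is continuous and positive on the tube, and hence bounded below there. Integrating over $\xi,\xi'$ and averaging over $\theta$, we find that indices $1,\dots,n$ are in the tube with probability at least $c(\lambda/\rho)^n=c\lambda^{-\gamma n}$. On this event $\tau\ge0.9R\lambda^n$. This proves the lower bound.

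**IV – The upper bound.** Let $t$ be large and put $K=(\log t)^4$. Define
$$u_m=(a_m+b_m)-(a_{m-1}+b_{m-1}),\qquad H_m=g_m+h_m=\sum_{j=1}^{M-1}u_{m-j}.$$
Then $u_m-H_m$ is the sum of the two noise terms in (8). Let $m_0$ be the first $m$ with $H_m\ge K$ or $m=\nu$.

If both Gaussians at step $m$ have real part at least 1, then $u_m\ge u_{m-1}+u_{m-2}+2$. A run of $O(\log K)$ such steps forces $m_0$ to occur, and has probability $K^{-O(1)}$. So, outside an event of probability smaller than any power of $1/t$,
$$m_0\le\sqrt t\qquad\text{and}\qquad|\zeta_m|,|\zeta_m'|\le\log t\quad(m\le t).$$
Let $\mathcal E$ be the event that these bounds hold and $\tau>t$. We work on $\mathcal E$.

For $m<m_0$ we have $u_m=O(K)$. Hence $a_{m_0-1}+b_{m_0-1}=O(K\sqrt t)<t$. It follows that $m_0<\nu$ and $H_{m_0}\asymp K$.

Put $L_m=\sum_{j=1}^{M-1}c_ju_{m-j}$, where $c_j=\sum_{l=1}^{M-j}\lambda^{-l}$ and thus $c_1=1$. Then $L_m\asymp H_m$. For $m_0\le m<\min(\nu,t)$, induction gives
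$$L_{m+1}=\lambda L_m+(u_m-H_m)=\lambda L_m+O(L_m^{3/4}).$$
With $r_m=K\lambda^{m-m_0}$, we obtain $H_m\asymp r_m$ and $a_m+b_m=O(K\sqrt t+r_m)$. Since $\tau>t$, it follows that
$$\nu>n:=m_0+\lfloor\log_\lambda(t/K)\rfloor-C_1$$
for a suitable integer constant $C_1$.

Next put $y_m=g_m-h_m=(a-b)_{m-1}+(a-b)_{m-M}$. For $m\le n$ we have $|y_m|\le H_m$. For $m_0<m\le n$ we have
$$y_m=2y_{m-1}+y_{m-M}+O(r_m^{3/4}).$$
Apply (9) from index $m_0$, with $A=O(K)$ and zero forcing after $n$. The bound $|y_n|=O(r_n)$ controls the coefficient of $\rho^m$. Therefore
$$|y_m|\le Cr_m\big[(\lambda/\rho)^{n-m}+\lambda^{-(m-m_0)/4}\big]\qquad(m_0<m\le n).$$
For a sufficiently large constant $k$, this gives $g_m,h_m\ge cr_m$ whenever $m_0+k\le m\le n-k$.

Take two outcomes in $\mathcal E$ that differ only in $\zeta_{m_0+k}$, and let their values of $a_{m_0+k}$ differ by $\varepsilon$. By (10), their values of $y_{n-k}$ differ by at least $c\rho^{n-m_0}\varepsilon$. Both values are $O(r_n)$, so
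$$\varepsilon=O\big(K(\lambda/\rho)^{n-m_0}\big)=O(K^{1+\gamma}t^{-\gamma}).$$

The index $m_0$ is determined by earlier Gaussians. Given $m_0$ and all Gaussians other than $\zeta_{m_0+k}$, the variable $a_{m_0+k}$, when defined, has density at most 1. Hence $P(\mathcal E)=O(K^{1+\gamma}t^{-\gamma})$. Since $\gamma<1$, the upper bound follows. ∎

## References

[S] The source paper on fictitious play with a single updating player. Its author and title are omitted from the copy used here.

Benaïm M, Faure M (2012) Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability* 22. arXiv:1001.4871.

Berger U (2007) Two more classes of games with the continuous-time fictitious play property. *Games and Economic Behavior* 60.

Berger U (2008) Learning in games with strategic complementarities revisited. *Journal of Economic Theory* 143.

Berger U (2009) The convergence of fictitious play in games with strategic complementarities: a comment. MPRA Paper 20241.

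Brémaud P (1981) *Point Processes and Queues: Martingale Dynamics*. Springer.

Brown GW (1951) Iterative solution of games by fictitious play. In: *Activity Analysis of Production and Allocation*. Wiley.

Chatterjee S (2019) A general method for lower bounds on fluctuations of random variables. *Annals of Probability* 47.

Ellison G (1997) Learning from personal experience: one rational guy and the justification of myopia. *Games and Economic Behavior* 19.

Erdős P (1945) On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.

Fudenberg D, Takahashi S (2011) Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior* 71.

Ghosh A (2026) Continuous best-response dynamics in concave games. arXiv:2612.39751.

Hirsch MW (1985) Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. *SIAM Journal on Mathematical Analysis* 16.

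Hofbauer J, Sandholm WH (2002) On the global convergence of stochastic fictitious play. *Econometrica* 70.

Horikawa Y, Kitajima H (2009) Duration of transient oscillations in ring networks of unidirectionally coupled neurons. *Physica D* 238.

Krishna V (1992) Learning in games with strategic complementarities. Harvard Business School Working Paper 92-073.

Robinson J (1951) An iterative method of solving a game. *Annals of Mathematics* 54.
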